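# Equitable Auction Design with Sharper Regret Guarantees and Exactly Solved Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of one good must give a minority group at least $\gamma$ times what the other bidders receive. She knows only upper bounds on the bidders' values and minimizes her worst-case ex-post regret. Wang, Koçyiğit and Rujeerapaiboon introduced this problem and gave a mechanism whose approximation factor, evaluated numerically, is at most 1.31 for identical value supports. We solve the problem exactly in several cases and improve the factor in the others. Let $a$ and $b$ be the largest possible minority and majority values, and let $n$ be the number of minority bidders. If $b\le a$, and either $\gamma\le n-1$ or $n\ge20$, an explicit mechanism attains the optimal regret $a/e$, the same value as without the equity constraint. If $a=b$, $n=1$ and $\gamma\ge1$, we characterize an optimal mechanism through one differential equation, and its regret exceeds $a/e$. For every $\gamma$ and any number of bidders, a closed-form set-aside is provably within a factor 1.075 of optimal when $b\le a$, and within 1.7 for arbitrary supports.

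## 1. Introduction

Public agencies and firms often reserve part of what they allocate for a target group, such as small businesses. Their auctions may be too infrequent to supply a reliable estimate of the value distribution. Wang, Koçyiğit and Rujeerapaiboon (2025), henceforth WKR, model this situation as a minimax regret problem with an equity constraint that must hold at every bid profile. They bound the optimal regret from below and propose a closed-form mechanism. For identical supports, they find numerically that the ratio of their bounds is at most 1.31. They establish optimality only in the limits $\gamma\to0$ and $\gamma\to\infty$.

Write $a$ and $b$ for the largest possible minority and majority values, and $n$ for the number of minority bidders. Our contributions are as follows.

- For all parameters, we give a closed-form set-aside whose worst-case regret is never larger than that of the WKR mechanism, and we strengthen their lower bound. The approximation factor is below 1.075 if $b\le a$, which covers identical supports. It is below 1.7 for arbitrary supports, where the WKR factor can exceed 3.76.
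- If $b\le a$, and either $\gamma\le n-1$ or $n\ge20$, we give an exactly optimal mechanism. Its regret is $a/e$, so equity does not increase the minimax regret. Two minority bidders thus suffice for any set-aside share up to 50 percent. The mechanism gives free shares to losing minority bidders, and keeps these shares small enough that the winner's information rent does not rise.
- If $a=b$, $n=1$ and $\gamma\ge1$, we construct an optimal mechanism and a worst-case distribution. The optimal regret is strictly above $a/e$, so the WKR lower bound is not always tight.

In the remaining cases we prove only the approximation guarantees.

**Related Literature.** The closest work is WKR, whose model we use unchanged. We know of no later improvement of their guarantee. Set-asides are studied by Athey et al. (2013). Pai and Vohra (2012) and Fallah et al. (2024) impose group fairness in expectation under a known prior.

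Without equity constraints, the logarithmic allocation rule, the equal-revenue adversary and the constant $1/e$ are due to Bergemann and Schlag (2008) for one buyer. Koçyiğit et al. (2024) and Zhang (2022b) extend them to auctions.

When the equity constraint binds, the two groups are served in fixed proportions, as with a public good. We take two ideas from the robust public-good mechanism of Zhang (2022a): an additively separable rule with linear and logarithmic pieces, and an adversary under which the weighted virtual values sum to zero. Our seller can also serve the minority alone. This creates competition between the groups and leads to the free boundary of Section 4.2.

**Organization.** Section 2 states the model. Section 3 gives the guarantees for all parameters, and Section 4 gives the exact solutions. Proofs are in Appendix A.

**Notation.** We write $z^+=\max\{z,0\}$ and $\log^+z=(\log z)^+$, with $\log^+0=0$. The indicator of $\mathcal E$ is $\mathbb I_{\mathcal E}$. In the $(x,y)$-plane, a *row* has $y$ fixed and a *column* has $x$ fixed.

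## 2. Problem Formulation

The bidders form two non-empty groups, $\mathcal I^{\min}$ and $\mathcal I^{\rm maj}$, with $n=|\mathcal I^{\min}|$. Bidder $i$ has a private value $v_i\in[0,\bar v_i]$, where $\bar v_i>0$. Let $\mathcal V$ be the product of these intervals, $a=\max_{i\in\mathcal I^{\min}}\bar v_i$ and $b=\max_{i\in\mathcal I^{\rm maj}}\bar v_i$.

Fix $\gamma>0$. The set $\mathcal M$ consists of the bounded Borel allocation rules $\mathbf q\ge0$ and payment rules $\mathbf m$ such that, for all $i$, $\mathbf v$ and $v_i'\in[0,\bar v_i]$,

$$v_iq_i(\mathbf v)-m_i(\mathbf v)\ge v_iq_i(v_i',\mathbf v_{-i})-m_i(v_i',\mathbf v_{-i}),\tag{IC}$$
$$v_iq_i(\mathbf v)-m_i(\mathbf v)\ge0,\tag{IR}$$
$$\textstyle\sum_iq_i(\mathbf v)\le1,\tag{AF}$$
$$\textstyle\sum_{i\in\mathcal I^{\min}}q_i(\mathbf v)\ge\gamma\sum_{i\in\mathcal I^{\rm maj}}q_i(\mathbf v).\tag{Eq}$$

Let $x$ and $y$ be the highest minority and majority values in $\mathbf v$, and set

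$$\alpha=\frac{\gamma}{1+\gamma},\qquad\beta=\frac1{1+\gamma},\qquad L(x,y)=\alpha x+\beta y,\qquad W(x,y)=\max\{x,L(x,y)\}.$$

The best equitable revenue in hindsight is $W$. The seller's problem is

$$\operatorname{REG}^\star=\inf_{(\mathbf q,\mathbf m)\in\mathcal M}\ \sup_{\mathbf v\in\mathcal V}\ \Big\{W(x,y)-\sum_im_i(\mathbf v)\Big\}.\tag{R-MDP}$$

### Preliminaries

**Lemma 1** (Myerson 1981). *(IC) holds if and only if each $q_i$ is non-decreasing in $v_i$ and $m_i(\mathbf v)=v_iq_i(\mathbf v)-\int_0^{v_i}q_i(z,\mathbf v_{-i})\,dz+m_i(0,\mathbf v_{-i})$.*

A *rule* is a pair of Borel functions $p(x,y),q(x,y)\in[0,1]$, with $p$ non-decreasing in $x$ and $q$ non-decreasing in $y$. They represent the shares of the highest minority and majority bidders. The rents, payments and regret of a rule are

$$U=\int_0^xp(z,y)\,dz,\quad V=\int_0^yq(x,z)\,dz,\quad M=xp-U,\quad N=yq-V,\quad\rho=W-M-N.$$

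Thus $dM=x\,dp$ along rows and $dN=y\,dq$ along columns. A rule is *admissible* if

$$p+q\le1,\qquad q\le\beta,\qquad\gamma q\le p+(n-1)\,U/x,\tag{1}$$

where $U/x$ means $p(0,y)$ at $x=0$.

**Lemma 2.** *(i) Let $R>0$. An admissible rule on $[0,a/R]\times[0,b/R]$ with $\rho\le1$ yields a mechanism in $\mathcal M$ with regret at most $R$.*

*(ii) A mechanism in $\mathcal M$ with regret at most $R$ yields a rule on $[0,a]\times[0,b]$ with $\rho\le R$, $p+q\le1$ and $q\le\beta$. If $n=1$, this rule also satisfies $\gamma q\le p$.*

The mechanism in (i) divides the bids by $R$ and gives $p$ and $q$ to the highest bidders of the two groups, breaking ties by index. Every other minority bidder receives $(\gamma q-p)^+/(n-1)$ for free. Payments follow Lemma 1 with $m_i(0,\cdot)=0$.

## 3. Worst-Case Regret Minimization

### 3.1. Lower Bound on the Optimal Regret

**Theorem 1** (Lower Bound). *With $\kappa=\exp(-(1-1/e)/\gamma)$,*

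$$\operatorname{REG}^\star\ge\frac1e\max\{a,\ \beta b+\kappa\alpha a\}.$$

Theorem 1 of WKR is this bound with $\kappa$ replaced by zero.

### 3.2. Proposed Mechanism and Its Regret

Let $\bar x=\beta^{-1}\big((1+\beta^\beta)/(1+\beta)\big)^{1/\beta}$, and define

$$h(y)=\begin{cases}\beta y&y\le1/\beta,\\1+\log(\beta y)&y\ge1/\beta,\end{cases}\qquad
\tau(x)=\begin{cases}\gamma+\dfrac{\beta x}{1+\beta}-\dfrac{x^{-\beta}}{\beta(1+\beta)}&1\le x\le1/\beta,\\[2mm]\gamma+\big(1-(\bar x/x)^\beta\big)/\beta&1/\beta\le x\le\bar x,\\[1mm]\gamma+\log(x/\bar x)&x\ge\bar x.\end{cases}$$

For $x\le1$ put $g(x)=\alpha x-1$ and $E(x)=0$. For $x\ge1$ put $g(x)=\tau(x)-h(x)$ and $E(x)=\tau(x)-\log x$. The total quantity sold is

$$\sigma(x,y)=\begin{cases}(g(x)+h(y))^+&x<y,\\\log^+x+E(y)&x\ge y.\end{cases}$$

We split it as $(p,q)=(\alpha\sigma,\beta\sigma)$ if $x<y$, and as $(p,q)=(\sigma,0)$ otherwise. This is the split used by WKR, so the mechanism is a set-aside in their sense. Only the quantity sold differs.

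**Theorem 2** (Upper Bound). *The equation $\sigma(a/R,b/R)=1$ has a unique solution $R^\circ>0$. Applied to the bids divided by $R^\circ$, the rule above defines a mechanism in $\mathcal M$ with regret at most $R^\circ$.*

**Proposition 1.** *For all parameters, $R^\circ$ is at most the worst-case regret of the WKR mechanism.*

### 3.3. Approximation Ratio

**Corollary 1** (Approximation Factor). *We always have $R^\circ<1.7\operatorname{REG}^\star$. If $b\le a$, then*

$$\frac{R^\circ}{\operatorname{REG}^\star}<1.075\qquad\text{and}\qquad\frac{R^\circ}{\operatorname{REG}^\star}\le\exp\Big(\min\Big\{\frac{\gamma^3}6,\frac{0.22}{1+\gamma}\Big\}\Big).$$

For example, if $b\le a$ and $\gamma\le1/4$, the factor is below 1.003.

For comparison at unequal supports, take $b=\gamma a$ with $\gamma\ge1$. In the notation of WKR's Corollary 1, $\bar\ell=2\alpha a$ and $\beta^\star=1/2$, and the choice $u=a$ gives $\theta^\star\ge\log(2\alpha)/(2\alpha)$. Their factor therefore has lower limit at least $2e\log2>3.76$ as $\gamma\to\infty$.

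## 4. Exact Optimality

### 4.1. Several Minority Bidders

We define two rules on $[0,e]^2$. Both set $(p,q)=(\log^+x,0)$ when $x\ge y$, so we specify them only for $x<y$.

*Rule I.* Let $w=e^\alpha$, $\hat y=\min\{y,\max\{x,w\}\}$ and

$$t_0(x,y)=\log^+L(x,y)+\int_x^y\log^+L(x,z)\,\frac{dz}z.$$

Set

$$p=\alpha\min\big\{\log^+y,\ \log^+L(x,\hat y)+\beta\log^+(y/w)\big\},\qquad q=\beta\big(t_0(x,\hat y)+\log(y/\hat y)\big).$$

For $y\le w$, the highest minority bidder is treated as in WKR, while the majority is offered more. As $y$ rises beyond $w$, the majority supplies the additional revenue and the minority's additional allocation is free.

*Rule II.* Let $T(\ell)=\min\{1,(\ell-1)+4(\ell-1)^2\}$ for $\ell\ge1$. Set $p=q=0$ if $L\le1$. Otherwise, set

$$q=\beta T(L),\qquad p=\int_1^L\frac{\alpha-\beta T(\ell)}{\ell-\beta y}\,d\ell-\beta T(L).$$

**Theorem 3.** *Suppose that $b\le a$, and that $\gamma\le n-1$ or $n\ge20$. Then $\operatorname{REG}^\star=a/e$. An optimal mechanism results from Lemma 2(i) with $R=a/e$, using Rule I if $\gamma\le n-1$ and Rule II otherwise.*

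We have not optimized the constant 20.

### 4.2. A Single Minority Bidder

Let $\gamma\ge1$. The boundary beyond which the majority is served is now a curve $y=\eta(x)$. For a parameter $y_0\in(1,1/\beta)$, define

$$x_0=\frac{1-\beta y_0}\alpha\in(0,1),\qquad\varepsilon=-\log(x_0^\alpha y_0^\beta)>0,\qquad c=e^{1-\varepsilon},$$
$$\pi(x,y)=\varepsilon+\alpha\log x+\beta\log\max\{x,y\},\qquad D(x,y)=Lh'(y)-\beta\min\{x,L\}/y.$$

For $x\ge x_0$, let $\eta$ solve

$$\eta'(x)=\frac{\beta y\,\pi}{LD}\bigg|_{y=\eta(x)},\qquad\eta(x_0)=y_0.\tag{2}$$

**Proposition 2.** *If $\gamma\ge1$, there is a $y_0$ for which $c>y_0$ and $\eta(c)=c$.*

Fix such a $y_0$. For $x\ge x_0$, let $\theta(x)$ be the value of $x\pi/L$ at $(x,\eta(x))$. For $x<x_0$, let $\eta(x)=(1-\alpha x)/\beta$ and $\theta(x)=0$. On $A=\{(x,y)\in[0,c]^2:y\ge\eta(x)\}$, define

$$t(x,y)=\theta(x)+\int_{\eta(x)}^y\psi(x,z)\,dz,\qquad\psi(x,z)=h'(z)-\frac\beta z\,\mathbb I_{\{z<x\}}.$$

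*Rule III* sets $(p,q)=(\alpha t,\beta t)$ on $A$, and $(p,q)=(\pi^+,0)$ on the rest of $[0,c]^2$.

**Theorem 4.** *Suppose that $a=b$, $n=1$ and $\gamma\ge1$. Then $\operatorname{REG}^\star=a/c>a/e$. An optimal mechanism results from Lemma 2(i) with $R=a/c$, using Rule III.*

**Remark 1.** Let $a=b$ and $\gamma\ge1$. The proof of the lower bound $a/c$ needs $\gamma q\le p$ only for $x>0$. It therefore applies, for every $n$, to all mechanisms that serve no minority bidder other than the highest. Rule III is optimal in this class, which contains the set-asides of WKR. For these parameters, the value $a/e$ cannot be reached without serving losing minority bidders.

## Appendix

## A. Proofs

Derivatives of absolutely continuous functions are understood almost everywhere.

**Proof of Lemma 2.** (i) By scaling, let $R=1$. For $n\ge2$, put $d=(\gamma q-p)^+/(n-1)$. The minority receives $\max\{p,\gamma q\}$ in total, so (Eq) holds. The overall allocation is $\max\{p+q,q/\beta\}\le1$.

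Consider a minority bidder $i$ whose highest minority rival has value $z$. She receives $d(z,y)$ when she is not the highest in her group, and $p(v_i,y)$ when she is. By (1) and monotonicity, $d(z,y)\le U(z,y)/z\le p(z,y)$. Her allocation is thus non-decreasing, and Lemma 1 gives (IC) and (IR). She pays nothing when she loses. When she wins, her rent is

$$z\,d(z,y)+\int_z^xp(u,y)\,du\le U(x,y),$$

so she pays at least $M$. The same argument without free shares covers majority bidders and the case $n=1$. Revenue is therefore at least $M+N$.

(ii) Choose a minority bidder with bound $a$ and a majority bidder with bound $b$, and set all other values to zero. Let $p$ and $q$ be the allocations of the chosen bidders. By Lemma 1 and (IR), they pay at most $M$ and $N$, and everyone else pays at most zero. The allocation constraints follow from (AF) and (Eq). ∎

**Proof of Theorem 1.** Take a rule from Lemma 2(ii). Let $\tilde x$ satisfy $\Pr(\tilde x\ge z)=r/z$ on its support $[r,a]$. Then $\mathbb E\tilde x=r(1+\log(a/r))$, and Fubini's theorem gives

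$$\mathbb E\,M(\tilde x,y)=rp(a,y)-U(r,y)\le\mathbb E\big[a\,p(\tilde x,y)\,\mathbb I_{\{\tilde x=a\}}\big].$$

Taking $y=0$ and $r=a/e$ proves the bound $a/e$. This settles the case $b\le a$.

Let $b>a$, and draw $\tilde y$ independently from the analogous distribution on $[b/e,b]$. We have $p\le1$, $q\le\beta$ and $ap+bq\le\alpha a+\beta b$. Hence

$$\mathbb E[M+N]\le\mathbb E\big[a\,\mathbb I_{\{\tilde x=a\}}(1-\beta\,\mathbb I_{\{\tilde y=b\}})+\beta b\,\mathbb I_{\{\tilde y=b\}}\big]=r(1-\beta/e)+\beta b/e.$$

Since $W\ge L$,

$$\mathbb E\rho\ge\beta b/e+r\big(\alpha\log(a/r)-\beta(1-1/e)\big).$$

The choice $r=\kappa a/e$ gives the claim. ∎

The rule of Section 3.2 and Rules I and II share two properties.

- In rows $y\le1$ they have $q=0$ and $p=\log^+x$, so $\rho=\min\{W,1\}$.
- In rows $y>1$ they have $N=0$ and $dM=dx$ for $x\ge y$, so $\rho$ is constant there.

Moreover, $\rho=W-xp-yq+U+V$, and $V\to0$ as $x\uparrow y$. For $y>1$ we conclude that

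$$p(y,y)\ge\lim_{x\uparrow y}(p+q)\quad\Longrightarrow\quad\rho(x',y)\le\lim_{x\uparrow y}\rho(x,y)\ \text{ for all }x'\ge y,\tag{3}$$

and equality on the left gives equality on the right.

**Proof of Theorem 2.** Substitution shows that $\tau$ is continuous and increasing, that $\tau(1)=0$ and $\tau(\bar x)=\gamma$, and that

$$xg'(x)=(\alpha-\beta\tau(x))^+\qquad(x>1).\tag{4}$$

In particular, $0\le g'\le\alpha$ and $\tau'\le1$, so $\tau(x)\le x-1$. Treating $x\le1/\beta$ and $x\ge1/\beta$ separately, we obtain

$$xE'(x)=\beta\big(\min\{x-1,\gamma\}-\tau(x)\big)^+\ge0.\tag{5}$$

Thus $\sigma$ is continuous and non-decreasing in both arguments, and it is positive exactly where $W>1$. Along the ray through $(a,b)$ it is unbounded, and it is increasing wherever positive. So $R^\circ$ is unique and $\sigma\le1$ on $[0,a/R^\circ]\times[0,b/R^\circ]$. The rule is admissible there because $\gamma q\le p$.

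Fix a row $y>1$. Where $L\le1$ we have $\rho=L\le1$. For $x\le1$ and $L\ge1$, put $z_0=(1-\alpha x)/\beta$. Then $N=\beta\int_{z_0}^yzh'(z)\,dz$, so

$$\partial_x(M+N)=\alpha^2x+\alpha\beta z_0=\alpha=\partial_xW.$$

At the left end of this interval, either $L=1$ and $M=N=0$, or $x=0$, $M=0$ and $N=\beta y-1$. Hence $\rho=1$ on the interval.

For $1<x<y$, we have $N=\beta\big(x\tau(x)+\int_x^yzh'(z)\,dz\big)$ and $\partial_xM=\alpha xg'$. By (4),

$$\partial_x\rho=\alpha-\beta\tau-xg'\le0,$$

with equality for $x\le\bar x$. Together with (3), this shows that $\rho\le1$ everywhere and that

$$\rho=1\quad\text{if }W>1\text{ and }\min\{x,y\}\le\bar x.\tag{6}$$

Lemma 2(i) completes the proof. ∎

**Proof of Proposition 1.** Scale values so that the worst-case regret of the WKR mechanism is one, and restrict it to the profiles used in Lemma 2(ii). It sells the quantity $\hat\sigma=(1+\log(W/W(a,b)))^+\le1$ and splits it as we do. Its rents therefore satisfy $W\hat\sigma\ge W-1+\hat U+\hat V$.

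Let $K$ be the part of $[0,a]\times[0,b]$ where $\min\{x,y\}\le\bar x$. By (6), $W\sigma=W-1+U+V$ at the points of $K$ with $W>1$. At the other points of $K$, $\sigma=0$. Hence $\Delta=(\sigma-\hat\sigma)^+$ satisfies

$$\Delta(x,y)\le\int_0^x\Delta(z,y)\,dz+\int_0^y\Delta(x,z)\,dz\quad\text{on }K.$$

As $K$ is closed downward, $\sup_Ke^{-3(x+y)}\Delta$ is at most $2/3$ of itself. So $\Delta=0$ and $\sigma\le1$ on $K$.

Since $g$ and $E$ are constant beyond $\bar x$, the value $\sigma(a,b)$ is attained on $K$. Thus $\sigma(a,b)\le1$, which means $R^\circ\le1$. ∎

**Proof of Corollary 1.** *Case 1 ($b\le a$).* Define $c_0$ by $\tau(c_0)=1$. Then $c_0\le e$ and $R^\circ\le a/c_0$. By Theorem 1, the ratio is at most $e/c_0=e^{E(c_0)}$. From (5) and $\tau\ge\log$,

$$E(z)\le\beta\int_1^z\big(\min\{x-1,\gamma\}-\log x\big)^+\frac{dx}x.\tag{7}$$

At $z=e$, the right side is at most $\beta(e-5/2)<0.22\beta$. At $z=\infty$, it equals $\beta(\gamma+\gamma^2/2)-\log(1+\gamma)$. This expression vanishes at $\gamma=0$ and has derivative $\alpha^2/2\le\gamma^2/2$. It is therefore at most $\gamma^3/6$. For $\gamma\le1$, it is also at most $3/4-\log2<\log1.06$.

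For $\gamma\ge1$, take $z=2.53$ and $s=1+\log z+\frac12\log^2z$, so that $2.359<s<z$. Then (7) reads $E(z)\le h(z)-\beta s$.

- If $\beta z\ge1$, this bound equals $1+\log(\beta z)-\beta s\le\log(z/s)$.
- If $\beta z\le1$, it equals $\beta(z-s)\le1-s/z\le\log(z/s)$.

Hence $\tau(z)\le\log(z^2/s)<\log2.714<1$. It follows that $e/c_0<e/2.53<1.075$.

*Case 2 ($b>a$).* We have $g(x)+h(y)\le L-1$, so $R^\circ\le L(a,b)/2$.

Next, $\alpha(1-\kappa)\le1/4$. Indeed, with $u=1/\gamma$ and $k=1-1/e$, this inequality is equivalent to $e^{-ku}+u/4\ge3/4$. The minimum of the left side is $(1+\log4k)/(4k)>0.76$. Theorem 1 now gives

$$L(a,b)=(\beta b+\kappa\alpha a)+\alpha(1-\kappa)a\le\tfrac54\,e\operatorname{REG}^\star.$$

The ratio is at most $5e/8<1.7$. ∎

**Proof of Theorem 3.** By Theorem 1 and Lemma 2(i), it suffices to show that the relevant rule is monotone and admissible on $[0,e]^2$ with $\rho\le1$. Condition (1) is immediate for $x\ge y$. Put $\Lambda(z)=\int_0^z\log^+u\,du$, which equals $z\log z-z+1$ for $z\ge1$.

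*Case 1 ($\gamma\le n-1$, Rule I).* Here $n\beta\ge1$. Monotonicity is clear from the definitions. The power series of $(1-\alpha)e^\alpha$ gives $\beta w\le1-\alpha^2/2$.

*Capacity.* We claim that

$$L\log L\le\alpha x\qquad(1\le x\le y\le w).$$

It suffices to take $y=w$ and, by convexity in $x$, to check $x=w$ and $x=1$. At $x=w$ there is equality. At $x=1$ we have $L\le1+u$ with $u=\alpha-\alpha^2/2$, so $L\log L\le u+u^2/2\le\alpha$.

In this range the claim gives $y\,\partial_yt_0=\beta y/L+\log L\le1$. Since $t_0(x,x)=\log x$, we get $t_0\le\log y$. For $x<1\le y\le w$, we have $t_0(x,y)\le t_0(1,y)$, because the integrand vanishes for $z\le1$.

It follows that $q\le\beta\log^+y$ for all $x<y$. Also $p\le\alpha\log^+y$. This proves the first two conditions in (1) and the premise of (3). It remains to check equity and regret for $x<y$, which we do in three regions.

*(a) $x<y\le w$.* Since $\beta y\le1$, we have $U=\Lambda(L)$ and $M=\alpha x\log^+L-\Lambda(L)$. Differentiation in $y$ verifies that $V=\beta y\int_x^y\log^+L(x,z)\,dz/z$, so $N=\beta y\log^+L$. Thus $M+N=(L-1)^+$. At $x=0$ we have $q=0$, and for $x>0$,

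$$\gamma q-p\le\frac\alpha x\int_x^y\log^+L(x,z)\,dz\le\frac{\gamma U}x\le(n-1)\frac Ux.$$

*(b) $x<w<y$.* Compare row $y$ with row $w$. The share $p$ is larger by the constant $\alpha\beta\log(y/w)$, so $M$ is unchanged. The share $q$ is larger by $\beta\log(y/w)$. Both $N$ and $W$ are larger by $\beta(y-w)$, so $\rho\le1$. The right side of the last inequality in (1) grows by $n\alpha\beta\log(y/w)$. This is at least the growth $\alpha\log(y/w)$ of its left side.

*(c) $w\le x<y$.* Here $q=\beta\log y$ and $N=\beta(y-1+\Lambda(x))$. We have $U/x\ge p(0,y)=\alpha\beta\log(y/w)$ and $p\ge\alpha\log w+\alpha\beta\log(y/w)$. Hence $p+(n-1)U/x\ge\alpha\log y=\gamma q$.

The share $p$ grows like $\alpha\log x$ up to $x^*=y^\alpha w^\beta$ and is constant afterwards. By (b) and continuity, $M(w,y)=\alpha(w-1)-\beta\Lambda(w)$. Therefore

$$\rho=1+\alpha(x-x^*)^+-\beta\big(\Lambda(x)-\Lambda(w)\big).$$

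Since $y\ge x$, we have $x-x^*\le x(1-(w/x)^\beta)\le\beta x\log(x/w)$. Finally, $\alpha x\log(x/w)\le\Lambda(x)-\Lambda(w)$. To see this, note that both sides vanish at $w$, and their derivatives satisfy $\alpha+\alpha\log(x/w)\le\log x$. So $\rho\le1$.

*Case 2 ($n\ge20$ and $\gamma>n-1$, Rule II).* Here $\beta<1/20$. The function $T$ reaches one at $1+s_0$, where $s_0=(\sqrt{17}-1)/8=0.39038\ldots$ Fix $x<y$ with $L>1$.

*Monotonicity and regret.* Since $L-\beta y=\alpha x$,

$$\partial_xM=x\,\partial_xp=\alpha-\beta T(L)-\alpha\beta xT'(L).$$

Where $T'\ne0$, we have $x\le L<1.4$ and $T'<4.2$. The right side therefore exceeds $\alpha-7\beta>0$. Integration from $L=1$ gives $M=L-1-\beta xT(L)$.

The share $q$ is non-decreasing in $y$ and vanishes for $y\le x$. Hence $N\ge xq=\beta xT(L)$, and $\rho\le1$.

*Capacity.* The total $p+q$ increases in $x$ towards $\Pi(y)=\int_1^y\frac{\alpha-\beta T(\ell)}{\ell-\beta y}\,d\ell$. We show that $\Pi(y)\le\log y$. This gives $p+q\le1$, the monotonicity of $p$ across $x=y$, and the premise of (3). We have

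$$\log y-\Pi(y)=\beta\int_1^y\frac\ell{\ell-\beta y}\left(\frac{T(\ell)}\ell-\frac{y-\ell}{\ell^2}\right)d\ell.$$

The weight $\ell/(\ell-\beta y)$ lies between $1/(1-\beta)$ and $1/(1-\beta y)$, and $(1-\beta)/(1-\beta y)\le19/(20-y)$. It thus suffices to prove

$$\int_1^y\frac{T(\ell)}\ell\,d\ell\ \ge\ \frac{19}{20-y}\,(y-1-\log y)\qquad(1\le y\le e).\tag{8}$$

For $y\le1+s_0$, apply Chebyshev's integral inequality to the increasing functions $(\ell-1)/\ell$ and $4\ell-3$. It bounds the left side below by $(2y-1)(y-1-\log y)$, and $2y-1\ge19/(20-y)$.

On $[1+s_0,e]$, the left side of (8) is concave and the right side is convex. Only $y=e$ remains to be checked. There the left side is $2s_0^2-3s_0+2\log(1+s_0)+1>0.792$, and the right side is below $0.790$.

*Equity.* Since $xp=M+U$, the last condition in (1) is equivalent to $nU\ge xT(L)-(L-1)$. Put $s=L-1$. It suffices to prove $20U\ge LT(L)-s$.

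We have $p\ge0.9\log L-T(L)/20$ and $p\ge0$, and $dx\ge dL$ along a row. Hence $20U\ge18\Lambda(L)-\int_1^LT$. For $s\le s_0$, the bound $\Lambda(1+s)\ge s^2/2-s^3/6$ gives

$$20U-\big(LT(L)-s\big)\ge\tfrac72s^2-\tfrac{25}3s^3\ge0,$$

because $s_0<0.42$. For $s\ge s_0$, the quantity $LT(L)-s$ stays equal to one, while $U$ increases. ∎

**Proof of Proposition 2.** The right side of (2) is locally Lipschitz on $\{x>0,\ y>1\}$. There $D\ge\beta(L/y)\min\{y-1,\gamma\}$ and $L\ge\beta y$. On $\{x\ge x_0,\ y\ge y_0\}$, it therefore grows at most logarithmically. It is positive on this set except at $(x_0,y_0)$, where $\pi=0$ and $\partial_x\pi>0$. So $\eta$ exists on $[x_0,\infty)$, has $\eta'>0$ for $x>x_0$, and depends continuously on $y_0$.

*Crossing the diagonal.* Wherever $\eta(x)=x$,

$$\eta'(x)=\frac{\varepsilon+\log x}{\min\{x-1,\gamma\}}.$$

This equals one at finitely many $x$, so the curve meets the diagonal at most countably often.

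Let $x_1=\inf\{x\ge x_0:\eta(x)<x\}$, and suppose $x_1<c$. Then $\eta'(x_1)\le1$, so

$$\pi(x_1,x_1)=\varepsilon+\log x_1\le x_1-1.\tag{9}$$

For $x\in(x_1,c)$, it follows that $\varepsilon+\log x<\min\{x-1,1\}$. Any further contact with the diagonal would have slope below one, which is impossible from below. Thus $\eta(x)<x$ on $(x_1,c)$, and $\eta(c)\le c$.

*Small $y_0$.* Take $y_0$ so close to one that $\delta_0=\max\{y_0-x_0,7\varepsilon\}<1/200$. Then $c>3/2$. Suppose that $\delta=\eta(x)-x$ is non-negative on $[x_0,3/2]$. As long as $y=\eta(x)\le7/4$, we have $1\le L\le y$ and $\beta y<1$, so

$$\frac{LD}{\beta y}=L-1+\frac\delta y\Big(\frac Ly-\alpha(L-1)\Big)\ge L-1+\frac\delta7.$$

Also $\pi\le\varepsilon+\log L$ by concavity. Hence

$$\delta'\le\frac{\varepsilon-\delta/7-(L-1-\log L)}{L-1+\delta/7}.$$

This forces $\delta\le\delta_0$, and thus $y<7/4$, throughout $[x_0,3/2]$. On $[5/4,3/2]$, we have $L-1-\log L>1/40$ and the denominator is below one. So $\delta'<-1/50$ there, and $\delta(3/2)<0$, a contradiction. Therefore $x_1<c$ and $\eta(c)\le c$.

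*Conclusion.* As $y_0$ rises from one to $1/\beta$, $c$ falls continuously from $e$ to zero. When $c=y_0$, we have $\eta(c)>c$. The intermediate value theorem gives the claim. ∎

**Proof of Theorem 4.** Scale values so that $a=b=c$. Let $\xi:[y_0,c]\to[x_0,c]$ be the inverse of $\eta$ on $[x_0,c]$, and let $C=\{(x,y):y_0\le y<c,\ \xi(y)<x\le c\}$.

*Step 1 (regret).* We show that $\rho\le1$ under Rule III, with equality on $A\cup C$. Note that $x\,\partial_x\pi=\partial_xW$, and that $x^\alpha y^\beta$ increases in $x\le1$ along the line $L=1$.

In a row $y\le y_0$, the zero of $\pi$ therefore has $W\le1$. To its left $\rho=W$, and to its right $\rho$ is constant. In a row $y>y_0$, the points to the left of $A$ have $L<1$ and $\pi\le0$, so $\rho=L<1$.

Put $J(x)=\theta'-\psi(x,\eta)\eta'$. Along the curve, for $x>x_0$, we have

$$L\theta=x\pi,\qquad\pi-\alpha\theta=\beta y\pi/L,\qquad L\psi-x\,\partial_y\pi=D.$$

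Differentiating the first identity, and using the other two together with (2), gives

$$L(x,\eta)\,J=\partial_xW(x,\eta)-\beta\theta\eta'.\tag{10}$$

This also holds for $x<x_0$, where $L=1$ and $J=\alpha$.

Let $\chi=\mathbb I_{\{\eta(x)<x<y\}}$. On $A$ we have $\partial_xt=J-\beta\chi/x$ and $N=\beta\big(\eta\theta+\int_\eta^yz\psi\,dz\big)$. By (10),

$$\partial_x(M+N)=L(x,\eta)J+\beta\theta\eta'-\beta\chi=\partial_xW(x,\eta)-\beta\chi=\partial_xW(x,y).$$

At the left end of each row of $A$ we have $\rho=1$, as in the proof of Theorem 2. So $\rho=1$ on $A$.

On passing into $C$, the payment $M$ jumps up by $x(\pi-\alpha\theta)=\beta y\theta$, while $N$ drops from $\beta y\theta$ to zero. Inside $C$, $\partial_xM=\partial_xW$. So $\rho=1$ on $C$ as well.

*Step 2 (feasibility).* The share $q$ is monotone because $\psi>0$ on $A$. The share $p$ is monotone outside $A$ and jumps upward into $C$.

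On $A$, it suffices to prove $\beta\theta\eta'\le\alpha$. Indeed, (10) then gives $J\ge0$ where $\eta>x$, and $J\ge\beta/L\ge\beta/x$ where $\eta<x$, so that $\partial_xt\ge0$. By (2), we must show that

$$\beta^2xy\pi^2\le\alpha L^2D\qquad\text{for }y=\eta(x),\ x_0<x<c.\tag{11}$$

Here $0\le\pi\le1$ and $\beta\le1/2\le\alpha$.

If $D\ge\beta$, then (11) follows from $\alpha L^2\ge4\alpha^2\beta xy\ge\beta xy$. This covers $\beta y\ge1$, where $D\ge(L-\beta x)/y\ge\beta$. Now suppose that $\beta y<1$ and $D<\beta$. Let $x_1$ be as in the proof of Proposition 2.

- Let $x\le x_1$, so that $x\le y$. Then $D=\beta(L-x/y)$, which gives $L-1<x/y$ and $D\ge\beta(L-1)$. Up to this point of the curve, (10) gives $\theta'\le\alpha+\beta\eta'$, and so $\theta\le L-1$. Hence
$$\beta^2xy\pi^2=\beta^2L^2\theta^2y/x\le\beta^2L^2(L-1)\le\beta L^2D.$$

- Let $x>x_1$, so that $y<x$. Then $D=\beta L(y-1)/y\ge\beta(y-1)$, which gives $y<2$. Along the curve from $x_1$ to $x$,
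$$\frac{d(\pi^2)}{dy}=\frac{2L^2(y-1)}{xy^2}\le\frac{L^2}{2x}.$$
The quantity $L^2/x$ starts at $x_1$ and is non-decreasing there, because $\alpha x\ge\beta y$. By (9) and $x_1<2$, the initial value of $\pi^2$ is at most $x_1(x_1-1)/2$. Thus $\pi^2\le L^2(y-1)/(2x)$, and
$$\beta^2xy\pi^2\le\beta^2L^2(y-1)\le\beta L^2D.$$

This proves (11). Consequently $t(x,y)\le t(x,c)\le t(c,c)=1$ on $A$. Also $\pi\le1$ and $\gamma q\le p$ everywhere. Rule III is thus admissible, and $\operatorname{REG}^\star\le1$.

*Step 3 (the adversary).* On $A$, define

$$B(y)=\exp\int_{y_0}^y\frac{\beta z-\alpha\xi(z)}{z\,L(\xi(z),z)}\,dz,\qquad G=\frac BL,\qquad P=-\partial_yG,\qquad Q=-\partial_xG=\frac{\alpha B}{L^2},$$

and let $f=\partial_x\partial_yG$. Since $LG$ depends only on $y$, we have $Lf=\alpha P+\beta Q$. Moreover,

$$yP-xQ=\frac BL\left(\frac{\beta y-\alpha x}L-\frac{yB'}B\right)\ge0,\tag{12}$$

because the bracket decreases in $x$ and vanishes at $x=\xi(y)$. In particular, $P\ge0$ and $f>0$.

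Let $k(y)=\xi P(\xi,y)=\alpha\xi^2B/(yL(\xi,y)^2)$. Then

$$\frac d{dy}\log(y^2k)=2\xi'\Big(\frac1\xi-\frac\alpha{L(\xi,y)}\Big)\ge0.\tag{13}$$

Set $f=k(y)/x^2$ on $C$, and $f=0$ outside $A\cup C$. Let $\mu$ be the finite measure on $A\cup C$ with four parts:

- the density $f$ in the interior;
- the density $Q(x,c)$ on the part of the top edge $y=c$ that lies in $A$;
- the density $k(y)/c$ on the right edge $x=c$, for $y_0\le y<c$;
- an atom of mass $G(c,c)$ at $(c,c)$.

*Step 4 (optimality).* Consider any rule with $\gamma q\le p$ and $p+q\le1$. By Fubini's theorem, $\int(M+N)\,d\mu$ is the sum of the integrals of $\Phi_1p+\Phi_2q$ over the interior, the two edges and the corner. On each part, $\Phi_1$ is $x$ times the density minus the mass to the right in the same row. Likewise, $\Phi_2$ is $y$ times the density minus the mass above in the same column. We show that Rule III maximizes $\Phi_1p+\Phi_2q$ pointwise.

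*Interior of $A$.* The row and column masses are $P$ and $Q$. Hence $\alpha\Phi_1+\beta\Phi_2=0$, and (12) gives $\Phi_1=-\beta(yP-xQ)/L\le0$. So $\Phi_1p+\Phi_2q=\Phi_1(p-\gamma q)\le0$, with equality for Rule III.

*Top edge within $A$.* Here $\Phi_1=xQ-G=-\beta cB/L^2$ and $\Phi_2=\alpha cB/L^2$. The same conclusion holds.

*Interior of $C$.* The row mass is $k(y)/x$, so $\Phi_1=0$. Write $\eta=\eta(x)$. By the equality case of (12), and then by (13), the column mass is

$$\frac1{x^2}\Big(\eta k(\eta)+\int_y^\eta k\Big)\ge\frac{y^2k(y)}{x^2}\Big(\frac1\eta+\int_y^\eta\frac{dz}{z^2}\Big)=yf.$$

So $\Phi_2\le0$, and $q=0$ is optimal.

*Right edge within $C$.* Here $\Phi_1=k(y)\ge\max\{\Phi_2,0\}$, and Rule III has $p=\pi(c,y)=1$.

*Corner.* Here $\Phi_1=\Phi_2>0$, and Rule III has $p+q=1$.

*Outside $A\cup C$.* Here $\Phi_1,\Phi_2\le0$. Rule III has $q=0$. It has $p>0$ only in rows $y<y_0$, where $\Phi_1=0$.

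Rule III therefore maximizes $\int(M+N)\,d\mu$. Its regret equals one on $A\cup C$, so every rule from Lemma 2(ii) satisfies $\int\rho\,d\mu\ge\mu(A\cup C)$, and hence $\sup\rho\ge1$. Undoing the scaling gives $\operatorname{REG}^\star=a/c$. This exceeds $a/e$ because $\varepsilon>0$. ∎
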